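\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\m}{\mathfrak{m}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\prand}{p_{\mathrm{rand}}}

\title{An elementary convergence proof for subsampling\\ in Bayesian model selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lachmann, Storvik, Frommlet and Hubin proposed a Markov chain Monte Carlo (MCMC) algorithm for Bayesian model selection which fits each proposed model by a short run of stochastic gradient descent and stores the best marginal likelihood estimate found so far. They deduced its consistency from the almost sure convergence of stochastic gradient trajectories, a result proved with the theory of dynamical systems. We give a short, self-contained proof which does not need the trajectories to converge. It uses one second moment inequality, Fatou's lemma and a Borel--Cantelli argument, and it requires fewer assumptions. The same Borel--Cantelli argument proves their theorem on randomised restarts, with almost sure convergence in place of convergence in probability. We also obtain the convergence of the Monte Carlo frequencies, and we show by an example that restarts cannot follow an arbitrary rule.
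\end{abstract}

\noindent\textbf{Keywords:} Bayesian model selection $\cdot$ Subsampling $\cdot$ MCMC $\cdot$ Stochastic gradient descent

\section{Introduction}

Bayesian model selection and model averaging both rest on the marginal likelihood. For data $\y$, a finite set of models $\M$ and a model prior $p(\m)$, the posterior probabilities are
\begin{equation}\label{eq:post}
p(\m|\y)=\frac{p(\y|\m)p(\m)}{\sum_{\m'\in\M}p(\y|\m')p(\m')}.
\end{equation}
In a generalised linear model (GLM), the marginal likelihood $p(\y|\m)$ is usually computed or approximated from the maximised likelihood, which is expensive when there are many observations. \citet{lsfh}, henceforth LSFH, replace the maximisation by a short run of batch stochastic gradient descent (BSGD) each time an MCMC sampler proposes the model, and keep the largest estimate obtained. Their main result is that these estimates, and the model probabilities formed from them, converge to the values that exact maximisation would give. It comes in two forms. In their Theorem~1, BSGD is resumed where it last stopped. In their Theorem~2, BSGD is restarted and its output is randomised.

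The difficult step of the first theorem is delegated to Theorem~2 of \citet{mert}, on the almost sure convergence of stochastic gradient iterates. The proof of that result compares the iterates with a gradient flow, shows that they stay bounded, and then applies Sard's theorem and the limit set theory of \citet{benaim}. The usual shorter route, through the supermartingale theorem of \citet{rs}, needs square summable step sizes and so covers only part of the range that LSFH allow. For their second theorem, LSFH cite the random search results of \citet{matyas} and \citet{sw}. The journal version \citep{journal}, as summarised by \citet{lh}, admits any convergent stochastic optimiser. We have not seen its full text, and all statement numbers below refer to the arXiv version.

The purpose of this paper is to remove convergence of the optimiser from the argument. A running maximum comes within a given tolerance of the optimum as soon as \emph{one} evaluated point does, and it stays there. For a concave log-likelihood, good iterates exist by the textbook expansion of a squared distance \citep{bm,njls}. In particular, \citet{bm} use it to study the best value over all iterates. The algorithm of LSFH evaluates only the last iterate of each run, possibly after perturbing it. We bridge these two gaps by Fatou's lemma and by L\'evy's form of the Borel--Cantelli lemma. These tools are classical, and our contribution is to show that they suffice. No result from LSFH or from the theory of stochastic approximation is assumed.

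Section~\ref{sec:model} fixes the notation. Section~\ref{sec:main} states the algorithm and proves both theorems. Two examples in Section~\ref{sec:ex} show the scope of the results, and Section~\ref{sec:disc} contains a discussion.

\section{Model selection for generalised linear models}\label{sec:model}

\subsection{The model}

The data $\y=(y_1,\dots,y_n)$ are fixed, and all probabilities refer to the randomness of the algorithm. Each model $\m\in\M$ has prior probability $p(\m)>0$, parameter space $\Theta_\m\subseteq\mathbb{R}^{d_\m}$ and a continuous log-likelihood $\ell_\m(\theta)=\ln p(\y|\theta,\m)$ with finite supremum $\ell_\m^*$. In variable selection, $\m$ is the GLM built on a subset of the covariates, but we shall not use this structure. The optimisation error is
\[
f_\m(\theta)=\ell_\m^*-\ell_\m(\theta),\qquad\text{so that}\qquad \inf f_\m=0 .
\]

\subsection{Approximation of the marginal likelihood}

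A parameter value $\theta$ gives the estimate $\psi_\m(\ell_\m(\theta))$ of the marginal likelihood, where $\psi_\m$ is positive, continuous and increasing. The targets are the values under exact maximisation,
\begin{equation}\label{eq:target}
p_L(\y|\m)=\psi_\m(\ell_\m^*),\qquad
\pi(\m)=\frac{p_L(\y|\m)p(\m)}{\sum_{\m'\in\M}p_L(\y|\m')p(\m')}.
\end{equation}
The Laplace approximation in the form used by LSFH is $\psi_\m(v)=n^{-d_\m/2}e^{v}$. The notation also covers the case where the formula is exact at the maximiser, so that $\pi$ equals \eqref{eq:post}. For instance, the exact marginal likelihood of a Gaussian linear model with Zellner's $g$-prior is a continuous decreasing function of the least residual sum of squares, and hence an increasing function of $\ell_\m^*$.

\subsection{Estimators of the model probabilities}

After $t$ iterations, let $\m^{(t)}$ be the state of the sampler, $\M_V^{(t)}$ the set of visited models, and $R_t(\m)$ the stored estimate for $\m$, which LSFH write as $\hat p^{\mathrm{opt},t}(\y|\m)$. A visit may mean either a proposal or an accepted proposal. The renormalised and Monte Carlo estimators are
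\begin{equation}\label{eq:est}
\hat p^{(t)}_{RM}(\m|\y)=\frac{R_t(\m)p(\m)\,\one(\m\in\M_V^{(t)})}{\sum_{\m'\in\M_V^{(t)}}R_t(\m')p(\m')},
\qquad
\hat p^{(t)}_{MC}(\m|\y)=\frac1t\sum_{s=1}^t\one(\m^{(s)}=\m).
\end{equation}

\section{Convergence under subsampling}\label{sec:main}

\subsection{Combining MCMC and BSGD}

Models are proposed from a mixture of kernels $q_r$ with fixed positive weights $w_r$. As in LSFH, one kernel $q_{r'}$ is positive on all of $\M\times\M$. In the acceptance ratio, $q$ may denote either the whole mixture or the selected kernel. Every random choice uses a new seed, independent of the past. The following is Algorithm~4 of LSFH.

\begin{algo}[MCMC with BSGD]\label{alg}
Choose $\m^{(0)}$ and set $R_0\equiv\epsilon$, where $0<\epsilon\le\min_\m p_L(\y|\m)$. At iteration $t\ge1$, with $\m=\m^{(t-1)}$:
\begin{enumerate}
\item Select $r$ with probability $w_r$ and propose $\m^\star\sim q_r(\cdot|\m)$.
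\item Run the optimiser for $\m^\star$, with output $c\in\Theta_{\m^\star}$.
\item With probability $\prand$ draw $\theta\sim u_{\m^\star}(\cdot|c)$. Otherwise put $\theta=c$.
\item Put $R_t(\m^\star)=\max\{R_{t-1}(\m^\star),\psi_{\m^\star}(\ell_{\m^\star}(\theta))\}$, and $R_t=R_{t-1}$ for all other models.
\item Move to $\m^\star$ with probability
\begin{equation}\label{eq:acc}
\min\left\{1,\frac{R_t(\m^\star)p(\m^\star)q(\m|\m^\star)}{R_t(\m)p(\m)q(\m^\star|\m)}\right\},
\end{equation}
and otherwise stay at $\m$.
\end{enumerate}
\end{algo}

Steps 2--4 form a \emph{call} of $\m^\star$. When a model is fixed we drop the subscript $\m$. We then write $c_j$ for the output of the optimiser at its $j$th call, $\theta_j$ for the evaluated point, and $\F_j$ for the history of the algorithm up to and including $c_j$. The default randomisation is Gaussian, $u(\cdot|c)=N(c,\sigma_{\mathrm{rand}}^2I)$ on $\Theta=\mathbb{R}^d$ with $\sigma_{\mathrm{rand}}>0$. In that case $\theta_j=c_j+\xi_j$, where $\xi_j$ is independent of $\F_j$, is centred Gaussian with probability $\prand$, and is zero otherwise.

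Note that $\epsilon\le R_{t-1}(\m)\le R_t(\m)\le p_L(\y|\m)$. Our goal is to show that, for all $\m\in\M$ and as $t\to\infty$,
\begin{equation}\label{eq:goal}
R_t(\m)\xrightarrow{a.s.}p_L(\y|\m)
\qquad\text{and}\qquad
\hat p^{(t)}_{RM}(\m|\y)\xrightarrow{a.s.}\pi(\m).
\end{equation}
The first lemma is one half of L\'evy's extension of the Borel--Cantelli lemmas \citep[see][]{williams}. We include its proof.

\begin{lemma}\label{lem:bc}
Let $(\mathcal G_j)$ be a filtration, $A_j\in\mathcal G_{j+1}$ and $a_j=\Prob(A_j|\mathcal G_j)$. If $\sum_ja_j=\infty$ almost surely, then almost surely infinitely many $A_j$ occur.
\end{lemma}

\begin{proof}
Fix $i$. For $j\ge i$, let $N_j\in\mathcal G_j$ be the event that none of $A_i,\dots,A_{j-1}$ occurs, and let $N=\bigcap_jN_j$. The events $N_j\cap A_j$ are disjoint, so
\[
\E\Big[\one_N\sum_{j\ge i}a_j\Big]\le\sum_{j\ge i}\E[\one_{N_j}a_j]=\sum_{j\ge i}\Prob(N_j\cap A_j)\le1 .
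\]
Hence $\Prob(N)=0$ for every $i$.
\end{proof}

\begin{lemma}\label{lem:red}
In Algorithm~\ref{alg}, almost surely every model is proposed and accepted infinitely often. If $\inf_jf(\theta_j)=0$ almost surely for each model, then \eqref{eq:goal} holds.
\end{lemma}

\begin{proof}
Let $\delta=\min_{\m,\m'}w_{r'}q_{r'}(\m'|\m)>0$. Given the past, each model is proposed through $q_{r'}$ with probability at least $\delta$. Whatever the call returns, \eqref{eq:acc} is then at least the constant $\delta\epsilon\min_\m p(\m)/\max_\m p_L(\y|\m)$. Lemma~\ref{lem:bc} gives the first claim. If $\inf_jf(\theta_j)=0$, then $R_t(\m)$ increases to $\psi(\ell^*)=p_L(\y|\m)$. Since $\M_V^{(t)}=\M$ eventually, we may pass to the limit in the finite sum in \eqref{eq:est}.
\end{proof}

\subsection{Resuming the optimiser}

For each model, the $k$th step of BSGD moves from $z_k$ to $z_{k+1}=z_k+\alpha_kV(z_k;\omega_k)$, where the seeds $\omega_k$ are independent copies of a seed $\omega$. We impose three conditions.

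\begin{condition}\label{c1}
The log-likelihood $\ell$ is concave, differentiable and $G$-Lipschitz on $\Theta=\mathbb{R}^d$.
\end{condition}

\begin{condition}\label{c2}
For all $z$, $\E V(z;\omega)=\nabla\ell(z)$ and $\E\|V(z;\omega)-\nabla\ell(z)\|^2\le\sigma^2$.
\end{condition}

\begin{condition}\label{c3}
The step sizes are positive numbers with $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$.
\end{condition}

\begin{theorem}\label{th1}
Let Conditions~\ref{c1}--\ref{c3} hold for every model. Suppose that each call makes between $1$ and $U$ steps of BSGD, continuing from the BSGD iterate and the step counter reached at the previous call of that model. Let the randomisation be Gaussian, with any $\prand\in[0,1]$. Then \eqref{eq:goal} holds.
\end{theorem}

\begin{proof}
Fix a model. By Lemma~\ref{lem:red} it is called infinitely often, so its runs join into one sequence $z_{k+1}=z_k+\alpha_kV_k$, $k\ge1$. We condition on $z_1$ throughout. Conditions~\ref{c1} and~\ref{c2} give $\E\|V_k\|^2\le B^2:=G^2+\sigma^2$, so all the expectations below are finite.

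\emph{Some iterates are good.} For any fixed $z$, concavity gives $\langle\nabla\ell(z_k),z_k-z\rangle\le f(z)-f(z_k)$. Expanding the square, we obtain
\begin{equation}\label{eq:square}
\E\|z_{k+1}-z\|^2\le\E\|z_k-z\|^2-\alpha_k\big\{2\E f(z_k)-2f(z)-\alpha_kB^2\big\}.
\end{equation}
Suppose that $\liminf_k\E f(z_k)>0$, and choose $z$ with $f(z)$ below this value. The expression in braces then eventually exceeds a positive constant. Since $\sum_k\alpha_k=\infty$, summing \eqref{eq:square} makes its left side negative, which is impossible. Thus $\liminf_k\E f(z_k)=0$.

\emph{Some outputs are good.} At least one of $z_k,\dots,z_{k+U}$ is the output of a call. Let $c_{J(k)}$ be the first such output. Then $J(k)\to\infty$ and
\begin{equation}\label{eq:window}
0\le f(c_{J(k)})\le f(z_k)+G\sum_{i=k}^{k+U-1}\alpha_i\|V_i\| .
\end{equation}
The last term has mean at most $GBU\sup_{i\ge k}\alpha_i$, which tends to zero. Fatou's lemma now gives $\E\liminf_kf(c_{J(k)})=0$, so $\liminf_jf(c_j)=0$ almost surely.

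\emph{Some evaluated points are good.} For $\eta>0$,
\begin{equation}\label{eq:perturb}
\Prob\big(f(\theta_j)\le2\eta\,\big|\,\F_j\big)\ge\Prob(G\|\xi_1\|\le\eta)\,\one\big(f(c_j)\le\eta\big).
\end{equation}
The first factor on the right is a positive constant, and the second is almost surely $1$ infinitely often. By Lemma~\ref{lem:bc}, $\inf_jf(\theta_j)\le2\eta$ almost surely. Let $\eta\downarrow0$ along a sequence and apply Lemma~\ref{lem:red}.
\end{proof}

\begin{remark}
Theorem~\ref{th1} contains Theorem~1 of LSFH. Their Conditions~1 and~2 imply our Condition~\ref{c1}, and their Condition~3 ensures $\ell^*<\infty$. Their Condition~5 asks for centred noise with a bounded moment of some order $\kappa\ge2$, which implies our Condition~\ref{c2}. Their step sizes, of order $k^{-l}$ with $2/(\kappa+2)<l\le1$, satisfy our Condition~\ref{c3}. We have not used a Lipschitz gradient, strict concavity, the existence of a maximiser or their Condition~4, and two moments suffice for every $l\in(0,1]$.
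\end{remark}

\subsection{Restarting the optimiser}

The second theorem needs none of Conditions~\ref{c1}--\ref{c3}. Its proof is the random search argument of \citet{sw}, which here is one application of Lemma~\ref{lem:bc}.

\begin{theorem}\label{th2}
Let $\prand>0$. For each model, suppose that $u(O|c)>0$ for every $c$ and every non-empty relatively open $O\subseteq\Theta$, and that one of the following holds:
\begin{enumerate}
\item[(a)] every call runs the same optimisation procedure afresh, with new seeds;
\item[(b)] the distribution $u(\cdot|c)$ does not depend on $c$;
\item[(c)] the randomisation is Gaussian and $\liminf_j\|c_j\|<\infty$ almost surely.
\end{enumerate}
Then \eqref{eq:goal} holds.
\end{theorem}

\begin{proof}
Fix a model and $\eta>0$. The set $O=\{f<\eta\}$ is open and non-empty, and
\[
\Prob(\theta_j\in O|\F_j)\ge\prand\,u(O|c_j).
\]
In cases (a) and (b), the terms on the right are positive, independent and identically distributed. In case (c), $u(O|\cdot)$ is positive and continuous, so they are bounded away from zero along a bounded subsequence of $(c_j)$. In each case their sum is almost surely infinite, and Lemma~\ref{lem:bc} gives $\inf_jf(\theta_j)<\eta$ almost surely. Let $\eta\downarrow0$ along a sequence and apply Lemma~\ref{lem:red}.
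\end{proof}

\begin{remark}
Case (a) gives Theorem~2 of LSFH, with almost sure convergence in place of convergence in probability. Indeed, their Algorithm~4 calls their Algorithm~3, which initialises BSGD anew, either at a standard normal point or by subsampled iteratively reweighted least squares.
\end{remark}

\begin{remark}\label{rem:best}
In the text before that theorem and in their Remark~3, LSFH also allow other starting rules, including a start from the best point found so far. Cases (b) and (c) apply to arbitrary rules. For example, the best-point rule with Gaussian randomisation satisfies (c) if $-\ell$ is coercive, the gradient estimates are uniformly bounded on bounded sets, and the step sizes and the number of steps per call are bounded. All starts after the first then lie in the bounded set $\{\ell\ge\ell(\theta_1)\}$, so the outputs are bounded. Example~2 below shows that the claim is false without some restriction of this kind.
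\end{remark}

\subsection{Monte Carlo estimates}

Corollaries~1 and~2 of LSFH treat $\hat p_{MC}^{(t)}$ under further hypotheses from \citet{fort}, which are left unverified there. For Algorithm~\ref{alg} they can be omitted. We use the classical observation that limits of empirical distributions are invariant \citep{breiman}. The journal version may already contain such a statement, and we claim no priority for it.

\begin{corollary}\label{cor}
Under the assumptions of Theorem~\ref{th1} or Theorem~\ref{th2}, $\hat p^{(t)}_{MC}(\m|\y)\xrightarrow{a.s.}\pi(\m)$ for all $\m\in\M$.
\end{corollary}

\begin{proof}
Let $K$ be the transition matrix obtained by putting $p_L(\y|\cdot)$ in place of $R_t$ in \eqref{eq:acc}. It is irreducible and reversible with respect to $\pi$, so $\pi$ is its only invariant distribution. Let $\mathcal H_t$ be the history after $t$ iterations and $\rho_t=\min_\m R_t(\m)/p_L(\y|\m)$. By \eqref{eq:goal}, $\rho_t\to1$ almost surely. At iteration $t$, the ratio in \eqref{eq:acc} differs from the one defining $K$ by a factor in $[\rho_{t-1},1/\rho_{t-1}]$. Hence
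\begin{equation}\label{eq:kernel}
\big|\Prob(\m^{(t)}=\m|\mathcal H_{t-1})-K(\m^{(t-1)},\m)\big|\le1-\rho_{t-1}.
\end{equation}
The variables $D_t=\one(\m^{(t)}=\m)-\Prob(\m^{(t)}=\m|\mathcal H_{t-1})$ are orthogonal and bounded by $1$, so $t^{-1}\sum_{s\le t}D_s$ has second moment at most $1/t$. This average therefore tends to zero almost surely along the perfect squares, and by boundedness along all $t$. Averaging \eqref{eq:kernel} now shows that the row vector $\nu_t=\hat p_{MC}^{(t)}(\cdot|\y)$ satisfies $\nu_t-\nu_tK\to0$ almost surely. Every limit point of $(\nu_t)$ is thus invariant for $K$ and equals $\pi$.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection*{Example 1. Consistent estimates from divergent iterates}

Take logistic regression with only an intercept and $\y=(0,1)$, so that $\ell(\theta)=\theta-2\ln(1+e^\theta)$. Let $\alpha_k=k^{-1/4}$ and $V_k=\ell'(z_k)+Z_k$, where the $Z_k$ are independent and symmetric with $\Prob(|Z_k|>s)=s^{-3}$ for $s\ge1$. Conditions~\ref{c1}--\ref{c3} hold, so Theorem~\ref{th1} applies. However, $\sum_k\Prob(\alpha_k|Z_k|>1)=\sum_kk^{-3/4}=\infty$, so almost surely $\limsup_k|z_{k+1}-z_k|\ge1$ and the iterates do not converge. Theorem~\ref{th1} therefore includes cases in which the convergence of trajectories, on which the original proof rests, is false.

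\subsection*{Example 2. Restarting from the best point}

Let $\M$ contain the Gaussian model with log link in which $Y_i\sim N(e^{-i\theta},1)$ independently for $i=1,2$, and let $\y=(-1,4)$. With $v=e^{-\theta}$, the residual sum of squares is $17+2v-7v^2+v^4$. It equals $13$ at $v=1$, while on $0<v\le e^{-2}<1/7$ it is strictly increasing and exceeds $17$. So $\ell$ attains its maximum, but on $[2,\infty)$ it is strictly increasing and $f>2$.

Let each call make one full gradient step, followed by Gaussian randomisation with $\prand>0$. The first call starts at a fixed point, and call $j\ge2$ starts at the best point $b_{j-1}$ among $\theta_1,\dots,\theta_{j-1}$. Put
\[
S_j=\sum_{i=2}^{j}\max(\xi_i,0),\qquad W=\inf_{j\ge2}(S_{j-1}+\xi_j).
\]
By the strong law of large numbers, $(S_{j-1}+\xi_j)/j$ has a positive limit, so $W$ is almost surely finite. The variable $\theta_1$ is independent of $W$ and unbounded above. Hence the event $\{\theta_1\ge2+|W|\}$ has positive probability.

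On this event, $\theta_j\ge2$ and $b_j\ge\theta_1+S_j$ for all $j$. This is clear for $j=1$. If it holds up to $j-1$, the gradient step moves to the right, and so
\[
\theta_j\ge b_{j-1}+\xi_j\ge\theta_1+W\ge2,\qquad
b_j=\max(b_{j-1},\theta_j)\ge b_{j-1}+\max(\xi_j,0).
\]
Thus, with positive probability, $f(\theta_j)>2$ for all $j$. For the Laplace approximation and any $\epsilon<p_L(\y|\m)$, the stored estimate does not converge to $p_L(\y|\m)$ even in probability. The example concerns the extension discussed in Remark~\ref{rem:best}. It does not affect the independent restarts of Theorem~\ref{th2}(a).

\section{Discussion}\label{sec:disc}

We have proved both convergence theorems of LSFH from the fact that a running maximum needs only one good evaluation at each tolerance. The boundedness proof of \citet{mert} also starts from a good subsequence of iterates, and the rest of their argument controls what happens in between. For Algorithm~\ref{alg} that control is unnecessary, and the three inequalities \eqref{eq:square}--\eqref{eq:perturb} replace the analysis of trajectories.

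The sampler enters Theorems~\ref{th1} and~\ref{th2} only through the lower bound in the proof of Lemma~\ref{lem:red}. Kernels other than $q_{r'}$ may therefore depend on the stored estimates, as the mode jumping proposals of \citet{hs} do in this setting. Corollary~\ref{cor}, in contrast, is proved only for fixed proposal kernels. As in LSFH, the Lipschitz assumption of Theorem~\ref{th1} excludes the Gaussian linear model, which is covered by Theorem~\ref{th2}. The results are asymptotic, and we have not addressed the question of convergence rates raised by LSFH.

\begin{thebibliography}{99}

\bibitem[Bena\"im(1999)]{benaim}
Bena\"im, M. (1999). Dynamics of stochastic approximation algorithms. In \emph{S\'eminaire de Probabilit\'es XXXIII}, Lecture Notes in Mathematics 1709, 1--68. Springer.

\bibitem[Boyd and Mutapcic(2008)]{bm}
Boyd, S. and A. Mutapcic (2008). Stochastic subgradient methods. Notes for EE364b, Stanford University.

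\bibitem[Breiman(1960)]{breiman}
Breiman, L. (1960). The strong law of large numbers for a class of Markov chains. \emph{Annals of Mathematical Statistics} 31, 801--803.

\bibitem[Fort et~al.(2011)]{fort}
Fort, G., E. Moulines, and P. Priouret (2011). Convergence of adaptive and interacting Markov chain Monte Carlo algorithms. \emph{Annals of Statistics} 39, 3262--3289.

\bibitem[Hubin and Storvik(2018)]{hs}
Hubin, A. and G. Storvik (2018). Mode jumping MCMC for Bayesian variable selection in GLMM. \emph{Computational Statistics \& Data Analysis} 127, 281--297.

\bibitem[Lachmann and Hubin(2023)]{lh}
Lachmann, J. and A. Hubin (2023). Subsampling MCMC for Bayesian variable selection and model averaging in BGNLM. arXiv:2312.16997.

\bibitem[Lachmann et~al.(2022a)]{lsfh}
Lachmann, J., G. Storvik, F. Frommlet, and A. Hubin (2022a). A subsampling approach for Bayesian model selection. arXiv:2201.13198.

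\bibitem[Lachmann et~al.(2022b)]{journal}
Lachmann, J., G. Storvik, F. Frommlet, and A. Hubin (2022b). A subsampling approach for Bayesian model selection. \emph{International Journal of Approximate Reasoning} 151, 33--63.

\bibitem[Matyas(1965)]{matyas}
Matyas, J. (1965). Random optimization. \emph{Automation and Remote Control} 26, 246--253.

\bibitem[Mertikopoulos et~al.(2020)]{mert}
Mertikopoulos, P., N. Hallak, A. Kavis, and V. Cevher (2020). On the almost sure convergence of stochastic gradient descent in non-convex problems. \emph{Advances in Neural Information Processing Systems} 33. arXiv:2006.11144.

\bibitem[Nemirovski et~al.(2009)]{njls}
Nemirovski, A., A. Juditsky, G. Lan, and A. Shapiro (2009). Robust stochastic approximation approach to stochastic programming. \emph{SIAM Journal on Optimization} 19, 1574--1609.

\bibitem[Robbins and Siegmund(1971)]{rs}
Robbins, H. and D. Siegmund (1971). A convergence theorem for non negative almost supermartingales and some applications. In \emph{Optimizing Methods in Statistics}, 233--257. Academic Press.

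\bibitem[Solis and Wets(1981)]{sw}
Solis, F. J. and R. J.-B. Wets (1981). Minimization by random search techniques. \emph{Mathematics of Operations Research} 6, 19--30.

\bibitem[Williams(1991)]{williams}
Williams, D. (1991). \emph{Probability with Martingales}. Cambridge University Press.

\end{thebibliography}

\end{document}
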